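# A Counting Proof of the Law of Large Numbers for Large Stable Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data cover a large part of a single matching market, the observed matches are dependent. Schwartz and Song (2024) state a concentration inequality for this setting, assuming that the matching is stable and that the colleges rank students similarly. We give a short proof that needs no results from matching theory: a count of the students who cross one priority level is combined with the inequalities of McDiarmid and Bernstein. The original statement turns out to be false for statistics that aggregate over many colleges. We prove it unchanged throughout the range of parameters in which it is true, and in a corrected form for all parameters. Both results follow from a sharper bound, which also improves the rate of convergence of empirical matching probabilities.

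## 1. Introduction

Administrative records often report the assignments of most participants in a matching market. Since the participants compete for the same seats, averages over such records are not averages of independent variables. Schwartz and Song (2024), henceforth SS, study these averages in a market with $n$ students and $m$ colleges. Their statistic is

$$
\hat\theta(\boldsymbol\tau)=\frac1{n_Z}\sum_{i\in N_Z}\sum_{j\in M_Z}\tau_j(X_i,Z)\,1\{Y_i=j\}.
$$

Here $Y_i$ is the match of student $i$, and $X_i$ and $Z$ are observed characteristics of that student and of the colleges. The sets $N_Z$ and $M_Z$, of sizes $n_Z$ and $m_Z$, contain the sampled students and colleges.

Let $\tilde Z$ collect all the college characteristics, let $\pi_Z$ be the probability that a student is sampled, and let $\bar\tau$ bound the $|\tau_j|$. Write

$$
p_n(t)=\mathbf P\Big\{\big|n_Z\hat\theta(\boldsymbol\tau)-\mathbf E[n_Z\hat\theta(\boldsymbol\tau)\mid\tilde Z]\big|\ge n\pi_Zt\ \Big|\ \tilde Z\Big\}.
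$$

The main theorem of SS (their Theorem 3.1) asserts that for all $n\ge n_0$ and $t>0$,

$$
p_n(t)\le 6\exp\left(-\frac{Cn(t^2\wedge t^{3/2})}{\bar\tau^2(a_n+b_nt)}\right)+2\exp\left(-\frac{n\pi_Zt^2}{8\bar\tau^2(1+t)}\right),\tag{1}
$$

where

$$
a_n=n^2\tilde\sigma_n^2\ln(nm)+1,\qquad b_n=n^{3/2}\tilde\sigma_n,\qquad\tilde\sigma_n=\sigma_n\vee n^{-5/6}.
$$

The parameter $\sigma_n$ measures disagreement among the colleges. The constants $C$ and $n_0$ depend only on bounds for the density and the support of a score common to all colleges.

This paper gives a short proof of (1), with one correction that cannot be avoided. **Without a restriction on $m_Z$, inequality (1) is false.** In Section 3.3 we exhibit a market that satisfies all the assumptions of SS and in which $\hat\theta(\boldsymbol\tau)$ is uniformly distributed on $\{0,1/n,\dots,1\}$. We prove that (1) holds as written whenever

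$$
m_Z^2\wedge n=O(a_n),
$$

and that it fails for some markets whenever this condition fails. The condition allows any total number of colleges and any $\sigma_n$, and it is met by every $m_Z\le n^{1/6}\sqrt{\ln(nm)}$. For arbitrary $m_Z$, we prove (1) with $a_n$ replaced by $a_n\vee(m_Z^2\wedge n)$. We add no assumption on the market.

Our method compares two arbitrary stable matchings directly. Associate with each student the interval spanned by her priority indices, and let $K$ be the largest number of these intervals that share a point. We show that if $d$ students are replaced, then at most $4(d+K)$ of the others enter or leave any one college. Because $K$ is added to $d$ rather than multiplied by it, the statistic is close to a function whose bounded differences do not involve $K$. McDiarmid's inequality then applies, and we need only the mean of $K$.

The closest work is that of SS, and we know of no other argument for (1). We take from them the use of McDiarmid's inequality, the separation of sampling noise from market noise, and the intuition that few chains of displaced students can climb a nearly common ranking. Their argument uses a re-stabilization operator, a related one-to-one market, the student-optimal matching, the rural hospital theorem and an analysis of displacement cycles. It then uses bracketing entropy and a maximal inequality for empirical processes. None of these is needed here.

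Two of our steps have other antecedents. Facts 1 and 2 in the Appendix adapt the classical decomposition argument for stable matchings (Gale and Sotomayor (1985); Roth and Sotomayor (1990)). The approximating function in Lemma 3.3 is a variant of the extension of McShane (1934), which Combes (2015) combined with McDiarmid's inequality.

Nearly aligned preferences have also been studied in one-to-one markets. Gimbert, Mathieu and Mauras (2019) and Cheng and Rosenbaum (2020) bound the spread or the number of an agent's stable partners. Hoffman, Levy and Mossel (2023) use the balance of matches across a cut in their study of the number of stable matchings. Our count is similar in spirit, but it compares two different markets and leaves the students' preferences unrestricted.

Section 2 describes the model. Section 3 states the results, explains the three lemmas behind them, and gives examples. Section 4 concludes. The remaining proofs are in the Appendix.

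## 2. A College Admissions Model

### 2.1. Two-Sided Matching

Let $N=\{1,\dots,n\}$ be the students and $M=\{1,\dots,m\}$ the colleges. Put $M'=M\cup\{0\}$, where $0$ stands for being unmatched. College $j$ has a quota $q_j\ge1$. A ***matching*** is a map $\mu:N\to M'$ with $|\mu^{-1}(j)|\le q_j$ for all $j\in M$.

Student $i$ has a strict ordering $\succ_i$ of $M'$. College $j$ ranks students by distinct ***priority indices*** $\omega_{1j},\dots,\omega_{nj}$, higher being better. It finds $i$ acceptable when $\omega_{ij}\ge c_j$, for a threshold $c_j$.

A matching $\mu$ is ***individually rational*** if no student prefers $0$ to her match and no college holds an unacceptable student. A pair $(i,j)\in N\times M$ ***blocks*** $\mu$ if $j\succ_i\mu(i)$, $i$ is acceptable to $j$, and $j$ either has a vacancy or holds a student with a lower index than $i$. A matching is ***stable*** if it is individually rational and no pair blocks it.

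### 2.2. Random Preferences

Student $i$ is described by a random vector $\tilde S_i=(S_i,\eta_{i1},\dots,\eta_{im})$, where $S_i$ includes $X_i$. The colleges are described by a random vector $\tilde Z$, which includes $Z$. Let $\tilde S=(\tilde S_1,\dots,\tilde S_n)$. All maps are Borel measurable.

**Assumption 2.1.** Given $\tilde Z$, the vectors $\tilde S_1,\dots,\tilde S_n$ are independent.

**Assumption 2.2.** The ordering $\succ_i$ is a function of $(S_i,\tilde Z)$, the threshold $c_j$ is a function of $\tilde Z$, and
$$\omega_{ij}=\lambda(S_i)+\sigma_n\eta_{ij}$$
for a real function $\lambda$ and a number $\sigma_n>0$. Almost surely, no college gives two students the same index.

**Assumption 2.3.** There is a constant $\overline C\ge1$ such that for all $i\in N$, $j\in M$, $x\in\mathbf R$ and $u\ge0$,
$$
\mathbf P\{|\eta_{ij}|>u\mid\tilde Z\}\le2e^{-u^2/2}\quad\text{and}\quad\mathbf P\{|\lambda(S_i)-x|\le u\mid\tilde Z\}\le\overline Cu.
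$$

### 2.3. Matching Outcomes

**Assumption 2.4.** The vector $(Y_1,\dots,Y_n)$ is a function of $(\tilde S,\tilde Z)$, and $i\mapsto Y_i$ is almost surely a stable matching.

SS obtain this function by composing a mechanism with the agents' reporting strategies. Only the composition matters here. Assumptions 2.1–2.4 follow from theirs, after increasing $\overline C$ to $1$ if necessary. They also require identically distributed types, bounded $\lambda(S_i)$, continuous $\eta_{ij}$, a tail bound conditional on $(S_1,\dots,S_n)$, and a mechanism that ignores students' labels. Our proof does not use these conditions, and our counterexamples satisfy them.

## 3. Concentration for a Large Stable Matching

### 3.1. The Main Result

The last two assumptions follow from those with the same numbers in SS.

**Assumption 3.1.** The nonempty set $M_Z\subset M'$ is a function of $\tilde Z$. Given $(\tilde S,\tilde Z)$, the indicators $1\{i\in N_Z\}$ are independent, with a common mean $\pi_Z$ that depends only on $\tilde Z$.

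**Assumption 3.2.** There is $\bar\tau=\bar\tau(Z)\ge1$ such that $|\tau_j(x,Z)|\le\bar\tau$ for all $j\in M'$ and all $x$.

We set $\hat\theta(\boldsymbol\tau)=0$ when $N_Z$ is empty.

**Theorem 3.1.** *Suppose that Assumptions 2.1–3.2 hold. Let $C_0=10^{-4}\,\overline C^{-2}$ and*
$$v_n=\min\big\{n,\ m_Z^2\,(1+n\sigma_n^2\ln(nm))\big\}.$$
*Then the following statements hold for all $n,m\ge1$ and all $t>0$.*

*(i) We have*
$$
p_n(t)\le6\exp\left(-\frac{C_0nt^2}{\bar\tau^2v_n}\right)+2\exp\left(-\frac{n\pi_Zt^2}{8\bar\tau^2(1+t)}\right).\tag{2}
$$

*(ii) Inequality (1) holds with $C=C_0/2$ when $a_n$ is replaced by $a_n\vee(m_Z^2\wedge n)$. In particular, if $m_Z^2\wedge n\le\gamma a_n$ for some $\gamma\ge1$, then (1) holds unchanged with $C=C_0/(2\gamma)$.*

The next result shows that the condition in (ii) cannot be relaxed. It plays no part in the proof of Theorem 3.1.

**Theorem 3.2.** *Let $m$, $m_Z\le m+1$ and $\sigma_n>0$ be nonrandom functions of $n$ such that $(m_Z^2\wedge n)/a_n\to\infty$ along some sequence of $n$. Then there are numbers $t_n>0$, and markets and statistics with these parameters, such that along this sequence $p_n(t_n)\to1$ while the right side of (1) at $t_n$ tends to $0$ for every fixed $C>0$. All the assumptions of SS hold in these markets, with $\overline C=2$, $\lambda(S_i)\in[0,1]$ and $\bar\tau=\pi_Z=1$.*

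Theorem 3.1 yields a law of large numbers. Define
$$
\theta(\boldsymbol\tau;\tilde Z)=\frac1n\sum_{i\in N}\sum_{j\in M_Z}\mathbf E\big[\tau_j(X_i,Z)1\{Y_i=j\}\mid\tilde Z\big].
$$
When the students are exchangeable, this is the target parameter of SS.

**Corollary 3.1.** *Suppose that Assumptions 2.1–3.2 hold for every $n$, with $\overline C$ and $\bar\tau$ bounded by a constant. Suppose also that*
$$\nu_n=m_Z\big(n^{-1/2}+\sigma_n\sqrt{\ln(nm)}\big)+(n\pi_Z)^{-1/2}\to_P0.$$
*Then $\hat\theta(\boldsymbol\tau)-\theta(\boldsymbol\tau;\tilde Z)=O_P(\nu_n)$.*

### 3.2. Discussion

In the lemmas and in the proof of Theorem 3.1, we fix the value of $\tilde Z$ and work under the conditional distribution. Quotas and thresholds are then fixed, and a value $s=(s_1,\dots,s_n)$ of $\tilde S$ determines a market. We call $s$ a ***profile***. Define

$$
I_i=\Big[\min_{j\in M}\omega_{ij},\ \max_{j\in M}\omega_{ij}\Big],\qquad K(s)=\max_{x\in\mathbf R}\big|\{i\in N:x\in I_i\}\big|.
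$$

Let $d(s,s')=|\{i:s_i\ne s_i'\}|$ be the Hamming distance. The first lemma contains everything we need about matchings.

**Lemma 3.1.** *Let $\mu$ and $\mu'$ be any stable matchings for profiles $s$ and $s'$ without ties. Then for every $j\in M'$,*
$$
\sum_{i:\,s_i=s_i'}\big|1\{\mu(i)=j\}-1\{\mu'(i)=j\}\big|\le4\big(d(s,s')+K(s')\big).
$$

The idea is as follows. A college that turns away some of its former students takes in at least as many better ones. So, above any priority level $x$, it takes in at least as many students as it turns away. Now add these surpluses over the colleges. An unchanged student who is taken in by one of them was turned away by another, so she cancels from the sum unless her two indices lie on opposite sides of $x$. The total surplus is therefore at most $d+K$. For any one college, we can choose $x$ so that its surplus is its whole intake.

The second lemma bounds the mean of $K$.

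**Lemma 3.2.** *Under Assumptions 2.1–2.3,*
$$\mathbf EK(\tilde S)\le5+\ln n+3\overline Cn\sigma_n\sqrt{\ln(nm)}.$$

We use two standard inequalities, both of which can be found in Boucheron, Lugosi and Massart (2013).

*McDiarmid's inequality* (McDiarmid (1989)). Let $W=(W_1,\dots,W_n)$ have independent components. If a measurable function $G$ changes by at most $L>0$ whenever one argument is changed, then $\mathbf P\{G(W)-\mathbf EG(W)\ge Lr\}\le e^{-2r^2/n}$ for all $r\ge0$.

*Bernstein's inequality.* Let $U_1,\dots,U_n$ be independent with mean zero, $|U_i|\le b$ and $\sum_i\mathbf EU_i^2\le v$. Then $\mathbf P\{|\sum_iU_i|\ge r\}\le2\exp(-r^2/(2v+2br/3))$ for all $r>0$.

The third lemma allows an additive error in McDiarmid's inequality.

**Lemma 3.3.** *Suppose that Assumption 2.1 holds. Let $\Omega$ be a Borel set of profiles with probability one, and let $F$ be a bounded Borel function such that, for some $L>0$,*
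$$
|F(s)-F(s')|\le L\big(d(s,s')+K(s')\big)\quad\text{for all }s,s'\in\Omega.\tag{3}
$$
*Put $\kappa=\mathbf EK(\tilde S)$. Then for all $y>0$,*
$$
\mathbf P\big\{|F(\tilde S)-\mathbf EF(\tilde S)|\ge Ly\big\}\le6\exp\left(-\frac{y^2}{\kappa^2+n/2}\right).
$$

**Proof:** For every profile $s$, define¹
$$
G(s)=\inf_{s'\in\Omega}\big\{F(s')+LK(s')+Ld(s,s')\big\}.
$$
By the triangle inequality for $d$, changing one $s_i$ changes $G$ by at most $L$. On $\Omega$ we have
$$F\le G\le F+LK,$$
by (3) and by the choice $s'=s$. Hence $F-\mathbf EF\le G-\mathbf EG+L\kappa$ almost surely. Apply McDiarmid's inequality to $G$, and repeat the argument with $-F$ in place of $F$. For $y\ge\kappa$, this gives
$$
\mathbf P\{|F-\mathbf EF|\ge Ly\}\le2e^{-2(y-\kappa)^2/n}.
$$
By the Cauchy–Schwarz inequality, $y^2\le(\kappa^2+n/2)\big(1+2(y-\kappa)^2/n\big)$. Since $2e<6$, the claim follows for $y\ge\kappa$. For $y<\kappa$, the claimed bound exceeds one. $\blacksquare$

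> ¹ We may take $G$ to be Borel. By Lusin's theorem, we can remove a null set from $\Omega$ so that it becomes a countable union of compact sets on each of which $F$ and $K$ are continuous. Since $d$ is jointly lower semicontinuous, the infimum over each of these sets is lower semicontinuous in $s$.

### 3.3. Examples

**3.3.1. Matching Probabilities for a Few Colleges.** Suppose that $m_Z$ is bounded. This covers the share of students who attend a given college and have $X_i$ in a given set, however large $m$ is. It also covers every statistic in a market with a fixed set of colleges. Corollary 3.1 then gives the rate
$$\sigma_n\sqrt{\ln(nm)}+(n\pi_Z)^{-1/2}.$$
In the rate of SS, the first term is $\tilde\sigma_n\sqrt{n\ln(nm)}$, which is at least $\sqrt n$ times as large.

**3.3.2. An Assortative Market with Many Colleges.** Fix a positive integer $k\le m\wedge n$ and any $\sigma_n>0$. Let $\tilde Z$ be constant and $N_Z=N$. Let the $X_i$ be independent and uniform on $(0,1)$, let the other components of $S_i$ be constant, and set
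$$\lambda(S_i)=\eta_{ij}=X_i,\qquad c_j=-1.$$
All colleges thus accept every student and rank by $X_i$. Every student has the ordering $k\succ k-1\succ\dots\succ1\succ0$, followed by the remaining colleges. The quotas are $q_j=\lfloor jn/k\rfloor-\lfloor(j-1)n/k\rfloor$ for $j\le k$, and $q_j=1$ otherwise. With $\hat H$ the empirical distribution function of the $X_i$, let
$$Y_i=\lceil k\hat H(X_i)\rceil.\tag{4}$$

This assignment fills colleges $1,\dots,k$ exactly. It is stable, because any college that a student prefers to her own is full of students with higher indices. It is also the outcome of deferred acceptance with truthful reports, and it ignores labels. (On the null event of a tie, break the tie by label.)

Assumption 2.3 holds with $\overline C=2$. The tail bound holds even conditionally on $(S_1,\dots,S_n)$, since $|\eta_{ij}|\le1$ and $2e^{-1/2}>1$. The $\eta_{ij}$ are continuous, and SS expressly allow them to depend on $S_i$. So the market meets all their assumptions.

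Now take $k=m=n$, $M_Z=M$ and $\sigma_n=1/n$. Let $Z_j=j/(n+1)$ and $\tau_j(x,Z)=1\{x<Z_j\}$. Writing $X_{(j)}$ for the order statistics, we have
$$
n\hat\theta(\boldsymbol\tau)=|\{j:T_j<T_0\}|,\qquad\text{where }T_0=0\text{ and }T_j=X_{(j)}-\frac j{n+1}\ \ (1\le j\le n).
$$

This count is uniform on $\{0,\dots,n\}$, by the cyclic argument of Sparre Andersen (1953) and Spitzer (1956). Indeed, the $n+1$ spacings of a uniform sample are exchangeable, and rotating them by $r$ places replaces $T_j$ with $T_{j+r}-T_r$, with indices taken modulo $n+1$. So the counts $|\{j:T_j<T_r\}|$, $r=0,\dots,n$, all have the same distribution. Since the $T_j$ are almost surely distinct, these counts take each value in $\{0,\dots,n\}$ exactly once.

It follows that $p_n(1/4)\ge1/2$ for all $n$. But $a_n=2n^{1/3}\ln n+1$ and $b_n=n^{2/3}$, so the right side of (1) at $t=1/4$ tends to zero. Both (1) and the law of large numbers fail in this market.

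The step of SS that excludes this example is in the proof of their Lemma 3.4. There, a bound on the number of students entering or leaving one college is applied to a sum over all $j\in M_Z$.

## 4. Conclusion

Concentration of match statistics follows from one comparison: replacing $d$ students changes a college's class by $O(d+K)$ students, whichever stable matchings are selected. This gives the inequality of Schwartz and Song in exactly the range of $(n,m,m_Z,\sigma_n)$ where it is valid, and a corrected inequality elsewhere. For statistics that involve a bounded number of colleges, consistency requires only that $\sigma_n\sqrt{\ln(nm)}\to0$ and that the expected sample size diverge.

## 5. Appendix: Proofs

**Proof of Lemma 3.1:** Let $D=\{i:s_i\ne s_i'\}$ and $d=|D|$. Write $\omega$ and $\omega'$ for the indices under $s$ and $s'$. A student outside $D$ has the same preferences and indices in both markets. Thus any point lies in the intervals of at most $K=K(s)\wedge K(s')$ students outside $D$. Let
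$$A=\{i\notin D:\mu(i)\succ_i\mu'(i)\}.$$
We claim that for every $j\in M'$,
$$|A\cap\mu^{-1}(j)|\le d+K\quad\text{and}\quad|A\cap\mu'^{-1}(j)|\le d+K.\tag{5}$$
A student outside $D$ whose match changes belongs either to $A$ or to the corresponding set with the two markets interchanged. So (5) and its mirror image prove the lemma.

Let $J=\mu(A)$. Since $\mu'$ is individually rational, $J\subset M$. For $j\in J$, define
$$
\mathrm{Out}_j=A\cap\mu^{-1}(j),\qquad\mathrm{In}_j=\{i\in\mu'^{-1}(j):i\in D\text{ or }\mu(i)\ne j\}.
$$
The sets $\mathrm{Out}_j$ are nonempty and partition $A$. The sets $\mathrm{In}_j$ are disjoint.

**Fact 1:** *We have $|\mathrm{In}_j|\ge|\mathrm{Out}_j|$, and $\omega'_{i'j}>\omega_{ij}$ for all $i'\in\mathrm{In}_j$ and $i\in\mathrm{Out}_j$.*

A student $i\in\mathrm{Out}_j$ is acceptable to $j$ and prefers $j$ to $\mu'(i)$. As $(i,j)$ does not block $\mu'$, college $j$ is full under $\mu'$, and all its students have indices above $\omega_{ij}$. The $q_j-|\mathrm{In}_j|$ of them outside $\mathrm{In}_j$ also attend $j$ under $\mu$, and they are not in $\mathrm{Out}_j$. Hence $q_j-|\mathrm{In}_j|+|\mathrm{Out}_j|\le q_j$. $\square$

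**Fact 2:** *$\mathrm{In}_j\subset A\cup D$.*

Let $i'\in\mathrm{In}_j\setminus D$. Then $\mu(i')\ne j$, and by Fact 1 college $j$ ranks $i'$ above a student it holds under $\mu$. As $(i',j)$ does not block $\mu$, we have $\mu(i')\succ_{i'}j=\mu'(i')$. $\square$

Now fix $j\in J$ and put $x=\max\{\omega_{ij}:i\in\mathrm{Out}_j\}$. For each $h\in J$, let
$$
\mathrm{In}_h^+=\{i\in\mathrm{In}_h:\omega'_{ih}>x\},\qquad\mathrm{Out}_h^+=\{i\in\mathrm{Out}_h:\omega_{ih}>x\}.
$$
If $\mathrm{Out}_h^+$ is nonempty, Fact 1 gives $\mathrm{In}_h^+=\mathrm{In}_h$. So $|\mathrm{In}_h^+|\ge|\mathrm{Out}_h^+|$ for every $h\in J$. For $h=j$, we have $\mathrm{In}_j^+=\mathrm{In}_j$ and $\mathrm{Out}_j^+=\varnothing$. Therefore
$$
|\mathrm{In}_j|\le\sum_{h\in J}\big(|\mathrm{In}_h^+|-|\mathrm{Out}_h^+|\big)\le\Big|\bigcup_{h\in J}\mathrm{In}_h^+\ \setminus\ \bigcup_{h\in J}\mathrm{Out}_h^+\Big|.
$$
Consider a student $i\notin D$ in the last set. By Fact 2 she is in $A$, and hence in $\mathrm{Out}_{\mu(i)}\setminus\mathrm{Out}^+_{\mu(i)}$. Thus
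$$\omega_{i,\mu(i)}\le x<\omega_{i,\mu'(i)},$$
and so $x\in I_i$. There are at most $K$ such students. It follows that $|\mathrm{Out}_j|\le|\mathrm{In}_j|\le d+K$. Since $A\cap\mu'^{-1}(j)\subset\mathrm{In}_j$, this proves (5) for $j\in J$.

Finally, let $j\in M'\setminus J$. Then $A\cap\mu^{-1}(j)$ is empty, and $A\cap\mu'^{-1}(j)$ lies in $(A\cup D)\setminus\bigcup_{h\in J}\mathrm{In}_h$. By Facts 1 and 2, this set has $|A|+d-\sum_h|\mathrm{In}_h|\le d$ elements. $\blacksquare$

**Proof of Lemma 3.2:** Let $u=\sqrt{2\ln(nm)}$. If $x\in I_i$, then either $|\lambda(S_i)-x|\le\sigma_nu$ or $|\eta_{ij}|>u$ for some $j$. By Assumption 2.3, for every fixed $x$,
$$\mathbf P\{x\in I_i\}\le\rho:=\overline C\sigma_nu+2/n.$$
Let $\ell_i$ be the left endpoint of $I_i$. Intervals that share a point all contain the largest of their left endpoints. Hence
$$K=1+\max_{i'\in N}\sum_{i\ne i'}1\{\ell_{i'}\in I_i\}.$$
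Given $\tilde S_{i'}$, the indicators in this sum are independent, with means at most $\rho$. Bounding the maximum of the exponentials by their sum, we get
$$\mathbf Ee^K\le en\big(1+(e-1)\rho\big)^{n-1}\le n\,e^{1+2n\rho}.$$
Jensen's inequality gives $\mathbf EK\le1+\ln n+2n\rho$, which implies the claim. $\blacksquare$

**Proof of Theorem 3.1:** (i) We may assume that $\pi_Z>0$, since otherwise the bound exceeds one. Put
$$f_i=\sum_{j\in M_Z}\tau_j(X_i,Z)1\{Y_i=j\},\qquad F=\sum_{i\in N}f_i.$$
These are functions of $\tilde S$, and $|f_i|\le\bar\tau$. By Assumption 3.1,
$$
n_Z\hat\theta(\boldsymbol\tau)-\mathbf E[n_Z\hat\theta(\boldsymbol\tau)]=\sum_{i\in N}\big(1\{i\in N_Z\}-\pi_Z\big)f_i+\pi_Z(F-\mathbf EF).
$$
Apply Bernstein's inequality to the sum conditionally on $\tilde S$, with $b=\bar\tau$ and $v=n\pi_Z\bar\tau^2$. The probability that its absolute value reaches $n\pi_Zt/2$ is at most
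$$2\exp\left(-\frac{n\pi_Zt^2}{8\bar\tau^2+4\bar\tau t/3}\right).$$
As $\bar\tau\ge1$, this is at most the second term of (2). It remains to show that
$$
\mathbf P\{|F-\mathbf EF|\ge nt/2\}\le6\exp\left(-\frac{C_0nt^2}{\bar\tau^2v_n}\right).\tag{6}
$$
If $v_n=n$, the right side exceeds one for $t\le4\bar\tau$, and the left side is zero for $t>4\bar\tau$. So suppose that $v_n=m_Z^2(1+n\sigma_n^2\ln(nm))$.

Let $\Omega$ be the set of profiles that have no ties and a stable outcome, and take $s,s'\in\Omega$. Each student with $s_i\ne s_i'$ contributes at most $2\bar\tau$ to $|F(s)-F(s')|$. For the others, apply Lemma 3.1 to each $j\in M_Z$. This gives
$$|F(s)-F(s')|\le2\bar\tau\,d(s,s')+4\bar\tau m_Z\big(d(s,s')+K(s')\big),$$
so (3) holds with $L=6\bar\tau m_Z$. By Lemma 3.2 and the inequality $5+\ln n\le5\sqrt n$,
$$
\kappa^2+n/2\le51n+18\overline C^2n^2\sigma_n^2\ln(nm)\le51\,\overline C^2nv_n/m_Z^2.
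$$
Lemma 3.3 with $y=nt/(12\bar\tau m_Z)$ now gives (6), because $144\cdot51<10^4$.

(ii) If $a_n\ge n$, then $v_n\le a_n$. If $a_n<n$, then $n\sigma_n^2\ln(nm)<1$, so $v_n\le n\wedge2m_Z^2$. In both cases,
$$v_n\le2\big(a_n\vee(m_Z^2\wedge n)\big).$$
Since $t^2\ge t^2\wedge t^{3/2}$ and $b_nt\ge0$, part (ii) follows from (2). $\blacksquare$

**Proof of Theorem 3.2:** All limits are along the given sequence. Let $k=\lfloor(a_n(m_Z^2\wedge n))^{1/4}\rfloor$. Then
$$k/\sqrt{a_n}\to\infty,\qquad k/\sqrt n\to0,\qquad k/m_Z\to0.$$
For large $n$, take the market of Section 3.3.2 with this $k$. Let $M_Z$ be any set of size $m_Z$ that contains $\{1,\dots,k\}$, and let
$$\tau_j(x,Z)=\operatorname{sgn}(j-\lceil kx\rceil),\qquad\text{with }\operatorname{sgn}(0)=0.$$

By Kolmogorov's theorem, $\sup_{x\in[0,1]}|\hat H(x)-x|=O_P(n^{-1/2})$. So this supremum is at most $1/k$ with probability tending to one. On that event, (4) gives $|Y_i-\lceil kX_i\rceil|\le1$ for all $i$, and hence
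$$
n\hat\theta(\boldsymbol\tau)=\sum_{i\in N}\big(Y_i-\lceil kX_i\rceil\big)=\sum_{j=1}^kjq_j-\sum_{i\in N}\lceil kX_i\rceil.
$$
The variables $\lceil kX_i\rceil/k$ are independent, identically distributed and bounded by one, and their variance tends to $1/12$. By the Lindeberg central limit theorem, $n\hat\theta(\boldsymbol\tau)/(k\sqrt n)$ converges in distribution to $\mathcal N(0,1/12)$ after a nonrandom centering. The limit is continuous, so the distribution functions converge uniformly. Therefore, for any $\epsilon_n\to0$,
$$
\sup_{c\in\mathbf R}\mathbf P\big\{|n\hat\theta(\boldsymbol\tau)-c|<\epsilon_nk\sqrt n\big\}\to0.\tag{7}
$$

Put $r_n=(k/\sqrt{a_n})^{1/2}\to\infty$ and $t_n=r_n\sqrt{a_n/n}$. Then $nt_n=k\sqrt n/r_n$, so (7) gives $p_n(t_n)\to1$.

For large $n$, we have $t_n\le1$ and $n\tilde\sigma_n\le\sqrt{a_n}$. The latter implies $b_nt_n\le r_na_n$. Since $nt_n^2=r_n^2a_n$ and $a_n\ge1$, the right side of (1) at $t_n$ is at most
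$$
6\exp\left(-\frac{Cr_n^2}{1+r_n}\right)+2\exp\left(-\frac{r_n^2}{16}\right)\to0.\qquad\blacksquare
$$

**Proof of Corollary 3.1:** Let $C_1$ bound $\bar\tau$, and take $\overline C$, and hence $C_0$, to be independent of $n$. We have $\mathbf E[n_Z\hat\theta(\boldsymbol\tau)\mid\tilde Z]=n\pi_Z\theta(\boldsymbol\tau;\tilde Z)$, $n\nu_n^2\ge v_n$ and $n\pi_Z\nu_n^2\ge1$. Fix $u>0$. The event $\{u\nu_n\le1\}$ has probability tending to one, and on it (2) gives
$$p_n(u\nu_n)\le6e^{-C_0u^2/C_1^2}+2e^{-u^2/(16C_1^2)}.$$
The right side vanishes as $u\to\infty$. Hence $n_Z\hat\theta(\boldsymbol\tau)/(n\pi_Z)-\theta(\boldsymbol\tau;\tilde Z)=O_P(\nu_n)$. Finally, by Chebyshev's inequality,
$$
\Big|\hat\theta(\boldsymbol\tau)-\frac{n_Z\hat\theta(\boldsymbol\tau)}{n\pi_Z}\Big|\le C_1\Big|1-\frac{n_Z}{n\pi_Z}\Big|=O_P\big((n\pi_Z)^{-1/2}\big).\qquad\blacksquare
$$
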